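# On systems of generalized vector variational inequalities under sequential hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** Hou, Yu and Chen obtained solutions of systems of generalized vector variational inequalities indexed by an arbitrary set $I$. They assumed compact convex metrizable factors, partial diagonal quasi-convexity, open sections, and upper semi-continuous convex-valued operators. We determine when the openness and semi-continuity assumptions can be replaced by their sequential forms. The resulting statement is true if and only if the power set of $I$ carries no atomless Maharam submeasure. It therefore holds for every $I$ under the continuum hypothesis, and fails for $I=[0,1]$ if Lebesgue measure extends to a countably additive measure on all subsets. The existence of a counterexample is equiconsistent with a measurable cardinal. The same criterion decides the sequential forms of the Kakutani and Nash theorems on such products, and whether every sequentially continuous self-map of $[0,1]^I$ has a fixed point.

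**Keywords** Generalized vector variational inequalities · Partial diagonal quasi-convexity · Sequentially open sections · Maharam submeasures · Fixed points

## 1 Introduction

Pang [15] proposed variational inequalities over product sets as a common format for equilibrium models. Set-valued and vector versions followed in Ansari and Yao [2] and Ansari et al. [1]. Hou, Yu and Chen [8] combined these models, and constrained variants appear in [11,16]. The main theorem of [8] takes metrizable factors and allows any index set $I$. For countable $I$ the product is metrizable, so the hypotheses can be tested on sequences. For uncountable $I$ the sequential hypotheses are strictly weaker. For example, the points of $[0,1]^I$ with uncountable support form a sequentially open set with empty interior.

Sequential continuity is enough for fixed points on weakly compact convex subsets of Banach spaces (Arino et al. [4]), but not on general compact convex sets (Barroso et al. [6]). On products of compact metric spaces, the work of Mazur [13], Noble [14] and Antonovskii and Chudnovsky [3] shows that sequentially continuous real functions are continuous unless $|I|$ is a so-called sequential cardinal. Following Plebanek [17], Balcar et al. [5] characterized these cardinals by submeasures. Such results give solutions when the data turn out to be continuous. They do not cover sequentially open sections, or sequentially continuous data that really are discontinuous.

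Here we show that the theorem of [8] remains true under sequential hypotheses exactly when $I$ carries no *atomless* Maharam submeasure. Under the continuum hypothesis this condition holds for every $I$, including sets of measurable cardinality, where automatic continuity fails. When the condition fails, there is a scalar system over $[0,1]^I$, affine in the test variable, that does not even have uniformly approximate solutions. We also show in ZFC that the sequential theorem needs metrizable factors.

We work in ZFC. The symbols co and int stand for convex hull and interior, and $\mathfrak c=2^{\aleph_0}$. Fix a nonempty set $I$. For $i\in I$, let $X_i$ and $Y_i$ be subsets of Hausdorff locally convex spaces, and let $E_i$ be a Hausdorff topological vector space. Put $X=\prod_i X_i$ and $Y=\prod_iY_i$. The data are maps
$$f_i:X\times X_i\times Y_i\to E_i,\qquad C_i:X_i\to2^{E_i},\qquad T_i:X\to2^{Y_i}.$$
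The two problems of [8] ask for $\bar x\in X$ and $\bar y_i\in T_i(\bar x)$, $i\in I$, with the following properties.

(1) The weak system (SWGVVI): $f_i(\bar x,z_i,\bar y_i)\notin-\operatorname{int}C_i(\bar x_i)$ for all $i\in I$ and $z_i\in X_i$.

(2) The strong system (SSGVVI): $f_i(\bar x,z_i,\bar y_i)\in C_i(\bar x_i)$ for all $i\in I$ and $z_i\in X_i$.

To treat them together, let $F_i(x_i)$ be the set of forbidden values. This is $-\operatorname{int}C_i(x_i)$ in the weak case and $E_i\setminus C_i(x_i)$ in the strong case.

Section 2 replaces sequentially open sections by open ones in an enlarged product. Section 3 contains the existence theorem and the counterexamples, and Sect. 4 treats fixed points and games.

## 2 Preliminaries

A set is *sequentially closed* if it contains the limits of its convergent sequences, and *sequentially open* if its complement is sequentially closed. The sequentially open sets form a topology, whose closure operator we denote by $\operatorname{scl}$. Preimages of sequentially open sets under sequentially continuous maps are sequentially open. We identify the power set $\mathcal P(I)$ with $\{0,1\}^I$. The *lower sections* of a set-valued map $P$ are the sets $\{x:z\in P(x)\}$.

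**Definition 2.1** ([8]) The map $f_i$ is *partially diagonally quasi-convex* if, for every finite $\Lambda\subset X_i$, every $y_i\in Y_i$ and every $x\in X$ with $x_i\in\operatorname{co}\Lambda$, some $z_i\in\Lambda$ satisfies $f_i(x,z_i,y_i)\notin F_i(x_i)$.

The two choices of $F_i$ give the weak and strong notions of [8].

**Definition 2.2** A *Maharam submeasure on $I$* is a monotone subadditive function $\mu:\mathcal P(I)\to[0,1]$ such that $\mu(A_n)\to0$ whenever $A_n\downarrow\emptyset$. An *atom* is a set of positive submeasure that cannot be split into two such sets. We call $\mu$ *atomless* if $\mu(I)>0$ and there are no atoms. We call the set $I$ *atomic* if it carries no atomless Maharam submeasure.

A Maharam submeasure is countably subadditive, and $\mu(A_n)\to0$ whenever $A_n\to\emptyset$. A disjoint sequence converges to $\emptyset$, so every disjoint family of sets of positive submeasure is countable.

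**Lemma 2.1** *Let $\mu$ be a Maharam submeasure on $I$ and let $\varepsilon>0$.*

(1) *If $I$ is atomic, there are finitely many countably complete ultrafilters on $I$ such that $\mu(A)<\varepsilon$ whenever $A$ belongs to none of them.*

(2) *If $\mu$ is atomless, then $I$ has a finite partition into sets of submeasure less than $\varepsilon$.*

*Proof* (1) Take a maximal disjoint family $A_1,A_2,\dots$ of atoms. The complement $J$ of its union is null, since otherwise $\mu(\cdot\cap J)$ would be atomless. Choose $m$ with $\mu(\bigcup_{k>m}A_k)<\varepsilon$, and use the ultrafilters $\{A:\mu(A_k\setminus A)=0\}$, $k\le m$.

(2) By repeated splitting, each set of positive submeasure contains an infinite disjoint sequence of such sets. Hence it contains a set $A$ with $0<\mu(A)<\varepsilon$. A maximal disjoint family $A_1,A_2,\dots$ of sets of this kind covers $I$ up to a null set. For large $m$, the complement of $A_1\cup\dots\cup A_m$ has submeasure less than $\varepsilon$. □

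**Lemma 2.2** (Ulam [21]; see [9, Chap. 10]) *Let $u$ be a countably complete ultrafilter on $I$. Then $u$ is closed under intersections of at most $2^{\mathfrak c}$ members. Every map from $I$ to a set of cardinality at most $2^{\mathfrak c}$ is constant on a member of $u$.*

The next lemma is the known result for open sections. We include its short proof.

**Lemma 2.3** (Toussaint [20], Deguire et al. [7]) *Let every $X_i$ be nonempty, compact and convex. Suppose that each $P_i:X\to2^{X_i}$ has open lower sections and that $x_i\notin\operatorname{co}P_i(x)$ for all $x$. Then some $x\in X$ satisfies $P_i(x)=\emptyset$ for all $i$.*

*Proof* Otherwise finitely many sets $\{x:z_k\in P_{i_k}(x)\}$ cover $X$. Let $(\phi_k)$ be a subordinate partition of unity. By Tychonoff's fixed point theorem, the map with coordinates
$$x\mapsto x_i+\sum_{k:\,i_k=i}\phi_k(x)(z_k-x_i)$$
has a fixed point $x$. If $\phi_k(x)>0$ and $i=i_k$, then $x_i\in\operatorname{co}P_i(x)$, a contradiction. □

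In the next two lemmas, $M$ and $L$ are metric spaces with metrics denoted by $d$. The set $U\subset M\times L^I$ is sequentially open, and $(t,x)\in U$. We write $U_{t'}=\{y:(t',y)\in U\}$. Closures are taken separately in each slice $U_{t'}$, which is what will preserve diagonal quasi-convexity. The recursion adapts a method of Maharam [12] and Balcar et al. [5, Lemma 4.11].

For $0<\varepsilon\le1$, let $\mathcal N(\varepsilon)$ consist of the sets $A\subset I$ such that
$$y\in\operatorname{scl}U_{t'}\quad\text{whenever } d(t',t)<\varepsilon\text{ and } d(y_i,x_i)<\varepsilon\text{ for all }i\notin A.$$
This family is closed under taking subsets.

**Lemma 2.4** *There are $\varepsilon\in(0,1]$ and a sequentially open $\mathcal W\subset\mathcal P(I)$ with $\emptyset\in\mathcal W$ such that $A\cup B\in\mathcal N(\varepsilon)$ for all $A,B\in\operatorname{scl}\mathcal W$.*

*Proof* Let $y[A]$ denote the point equal to $x$ on $A$ and to $y$ elsewhere. For fixed $y$, the map $A\mapsto y[A]$ is sequentially continuous.

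The family $\mathcal N(\varepsilon)$ is sequentially closed. Indeed, let $A_n\in\mathcal N(\varepsilon)$ converge to $A$, and let $t'$ and $y$ satisfy the two conditions above for $A$. Then $y[A\setminus A_n]\in\operatorname{scl}U_{t'}$, and these points converge to $y$. Union is sequentially continuous in each variable, so it suffices to obtain the conclusion for $A,B\in\mathcal W$.

Suppose that this is impossible. We choose $A_n,B_n\subset I$, $t_n\in M$ and $y^n\in L^I$ such that
$$d(t_n,t)<1/n,\qquad d(y^n_i,x_i)<1/n\quad(i\notin A_n\cup B_n),\tag{2.1}$$
and
$$y^n[G_{n+1}\cup\dots\cup G_m]\notin\operatorname{scl}U_{t_n}\quad\text{whenever }n\le m\text{ and }G_j\in\{\emptyset,A_j,B_j\}.\tag{2.2}$$
Assume that the choices have been made up to $m\ge0$. Let $\mathcal W$ consist of the sets $A$ with
$$y^n[G_{n+1}\cup\dots\cup G_m\cup A]\notin\operatorname{scl}U_{t_n}$$
for all $1\le n\le m$ and all choices of the $G_j$. These are finitely many sequentially open conditions, and $\emptyset$ satisfies them. By our supposition there are $A_{m+1},B_{m+1}\in\mathcal W$ whose union is not in $\mathcal N(1/(m+1))$. Let $t_{m+1}$ and $y^{m+1}$ witness this. Then (2.1) and (2.2) hold up to $m+1$.

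Fix $n$. The family $\{A:(t_n,y^n[A])\notin U\}$ is sequentially closed. By (2.2) it contains
$$(A_a\cup\dots\cup A_b)\cup(B_{a'}\cup\dots\cup B_{b'})\qquad(n<a\le b<a'\le b').$$
Let $b'$, $a'$, $b$, $a$ tend to infinity, in this order. It follows that the family contains
$$Z=\limsup_jA_j\cup\limsup_jB_j .$$
Thus $(t_n,y^n[Z])\notin U$ for every $n$. An index outside $Z$ lies in only finitely many of the sets $A_n\cup B_n$. So (2.1) gives $(t_n,y^n[Z])\to(t,x)\in U$, a contradiction. □

**Lemma 2.5** *There are $\varepsilon>0$ and a Maharam submeasure $\mu$ on $I$ such that $y\in\operatorname{scl}U_{t'}$ whenever*
$$d(t',t)<\varepsilon\quad\text{and}\quad\mu(\{i:d(y_i,x_i)\ge\varepsilon\})<1 .$$

*Proof* Take $\varepsilon$ and $\mathcal W_1$ from Lemma 2.4, and put $\mathcal N_0=\mathcal N(\varepsilon)$. Given $\mathcal W_k$, put
$$\mathcal N_k=\{A:\mathcal P(A)\subset\operatorname{scl}\mathcal W_k\}.$$
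Apply Lemma 2.4 with $M$ a point, $L=\{0,1\}$, $U=\mathcal W_k$ and $x=\emptyset$. It gives a sequentially open $\mathcal W_{k+1}\ni\emptyset$ such that the union of any two members of $\operatorname{scl}\mathcal W_{k+1}$ lies in $\mathcal N_k$. Hence, for each $k\ge0$, the family $\mathcal N_k$ is closed under subsets, contains $\mathcal W_{k+1}$, and contains the union of any two members of $\mathcal N_{k+1}$.

We now use the standard Birkhoff–Kakutani construction, with $\inf\emptyset=\infty$:
$$\mu(A)=\min\Big\{1,\ \inf\Big\{\sum_{j=1}^r2^{-k_j}:A\subset A_1\cup\dots\cup A_r,\ A_j\in\mathcal N_{k_j}\Big\}\Big\}.$$
This function is monotone and subadditive. A sequence decreasing to $\emptyset$ is eventually in $\mathcal W_{k+1}$, where $\mu\le2^{-k}$. So $\mu$ is a Maharam submeasure.

Suppose that $\mu(A)<1$, and take a cover with sum less than $1$. Replacing two sets of level $k$ by their union, of level $k-1$, preserves the sum. We may therefore assume $1\le k_1<\dots<k_r$. Descending induction gives $A_j\cup\dots\cup A_r\in\mathcal N_{k_j-1}$. Thus $A\in\mathcal N_0$, which proves the lemma. □

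Let $Q=\prod_{n\ge1}[0,1/n]\subset\ell^2$. Every compact convex metrizable subset of a Hausdorff locally convex space embeds affinely in $Q$, because countably many continuous linear functionals separate its points.

Let $\Omega$ be the set of countably complete ultrafilters on $I$. We identify $i\in I$ with its principal ultrafilter. For $x\in Q^I$ and $u\in\Omega$, let $x(u)$ be the constant value that $x$ takes on some member of $u$ (Lemma 2.2). Define
$$e:Q^I\to Q^\Omega,\qquad e(x)=(x(u))_{u\in\Omega}.$$
The range of $e$ is dense, since finitely many distinct ultrafilters have pairwise disjoint members. Also, $e$ is sequentially continuous: given $u$ and countably many points $x$, a single index $i$ satisfies $x_i=x(u)$ for all of them.

**Definition 2.3** Fix a set $S$ of cardinality $\mathfrak c$. A *rule* is a pair $(K,R)$, where $K\subset Q$ is nonempty, compact and convex, and $R:K\times Q^S\to2^K$ has open lower sections and satisfies $t\notin\operatorname{co}R(t,w)$ for all $(t,w)$.

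The space $K\times Q^S$ has a base of cardinality $\mathfrak c$. Hence there are at most $(2^{\mathfrak c})^{\mathfrak c}=2^{\mathfrak c}$ rules, whatever the size of $I$.

**Lemma 2.6** *Let $I$ be atomic, and let $K\subset Q$ be nonempty, compact and convex. Suppose that $P:K\times Q^I\to2^K$ has sequentially open lower sections and that $t\notin\operatorname{co}P(t,x)$ for all $(t,x)$. Then there are a rule $(K,R)$ and ultrafilters $\sigma_s\in\Omega$, $s\in S$, such that*
$$P(t,x)\subset R\big(t,(x(\sigma_s))_{s\in S}\big)\quad\text{for all }(t,x).$$

*Proof* Put $U(z,t)=\{x:z\in P(t,x)\}$, and let $\mathcal B$ be a countable base of $K$. For $z\in K$ and $O\in\mathcal B$, let $W(z,O)$ be the union of all open $N\subset Q^\Omega$ such that
$$e^{-1}(N)\subset\operatorname{scl}U(z,t)\quad\text{for every }t\in O .$$
Let $G(z,O)$ be the interior of the closure of $W(z,O)$.

*Step 1. If $z\in P(t,x)$, then some $O\in\mathcal B$ satisfies $t\in O$ and $e(x)\in G(z,O)$.*

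Apply Lemma 2.5 to the lower section at $z$, obtaining $\varepsilon$ and $\mu$. By Lemma 2.1(1) there are $u_1,\dots,u_m\in\Omega$ such that every set belonging to none of them has submeasure less than $1$. Put
$$N=\{w\in Q^\Omega:\|w_{u_k}-x(u_k)\|<\varepsilon\text{ for }k\le m\}.$$
If $e(y)\in N$, then $\{i:\|y_i-x_i\|\ge\varepsilon\}$ belongs to no $u_k$. So $e(x)\in N\subset W(z,O)$ for any $O\ni t$ contained in the open $\varepsilon$-ball about $t$.

*Step 2. If $t\in O_1\cap\dots\cap O_m$ and $\bigcap_kG(z_k,O_k)\ne\emptyset$, then $t\notin\operatorname{co}\{z_1,\dots,z_m\}$.*

Each $W(z_k,O_k)$ is open and dense in $G(z_k,O_k)$, so $W=\bigcap_kW(z_k,O_k)$ is nonempty. By the two properties of $e$, the set $V=e^{-1}(W)$ is nonempty and sequentially open. It is contained in each $\operatorname{scl}U(z_k,t)$. In the topology of sequentially open sets, the finitely many sets $U(z_k,t)\cap V$ are therefore open and dense in $V$, and they have a common point $x$. Then all $z_k$ lie in $P(t,x)$, and the assertion follows.

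*Step 3. Reduction of the coordinates.*

Each $G(z,O)$ depends on only countably many coordinates (Ross and Stone [18]). Indeed, $Q^\Omega$ satisfies the countable chain condition, so $W(z,O)$ has the same closure as a countable union of basic open sets.

There are at most $\mathfrak c$ pairs $(z,O)$. We may thus regard all $G(z,O)$ as open subsets of $Q^{\Omega_0}$, for one nonempty $\Omega_0\subset\Omega$ with $|\Omega_0|\le\mathfrak c$. Choose a surjection $s\mapsto\sigma_s$ of $S$ onto $\Omega_0$, with a right inverse $\tau$. Define
$$R(t,w)=\{z\in K:t\in O\text{ and }w\circ\tau\in G(z,O)\text{ for some }O\in\mathcal B\}.$$
Its lower sections are open. Step 2 shows that $(K,R)$ is a rule, and Step 1 gives the inclusion. □

## 3 Existence results

We begin with the sequential form of Lemma 2.3. If $\Omega\ne I$, applying Lemma 2.3 once in $Q^\Omega$ is not enough, because the point obtained need not lie in the range of $e$. We build the solution in stages instead.

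**Theorem 3.1** *Let $I$ be atomic, and let every $X_i$ be nonempty, compact, convex and metrizable. Suppose that each $P_i:X\to2^{X_i}$ has sequentially open lower sections and that $x_i\notin\operatorname{co}P_i(x)$ for all $x$. Then some $x\in X$ satisfies $P_i(x)=\emptyset$ for all $i$.*

*Proof* We may assume $X_j\subset Q$ for all $j$. Let $r_j:Q\to X_j$ be the nearest point map. For each $i$, apply Lemma 2.6 to
$$X_i\times Q^I\ni(t,x)\mapsto P_i\big((r_j(x_j))_{j\ne i},t\big),$$
where $t$ occupies coordinate $i$. We obtain a rule $(X_i,R_i)$ and ultrafilters $\sigma_s(i)\in\Omega$ with
$$P_i(x)\subset R_i\big(x_i,(x(\sigma_s(i)))_{s\in S}\big)\qquad(x\in X).\tag{3.1}$$

We extend these data from $I$ to $\Omega$. By Lemma 2.2, the map $i\mapsto(X_i,R_i)$ is constant on a member of each $u\in\Omega$. Call its value there $(X_u,R_u)$. Put
$$\sigma_s(u)=\{A\subset I:\{i:A\in\sigma_s(i)\}\in u\}.\tag{3.2}$$
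This is again a countably complete ultrafilter. For principal $u$ both definitions agree with the original data.

A *partial solution* is a pair $(A,x)$, with $A\subset I$ and $x\in\prod_{i\in A}X_i$, such that every $i\in A$ satisfies
$$A\in\sigma_s(i)\ \text{ for all }s\in S,\qquad R_i\big(x_i,(x(\sigma_s(i)))_{s\in S}\big)=\emptyset .$$
Here $x(u)$ makes sense whenever $A\in u$, and it does not change when $x$ is extended. The empty pair is a partial solution, and so is the union of any chain of partial solutions. Let $(A,x)$ be a maximal one. By (3.1) it suffices to prove $A=I$.

Suppose that $i_0\notin A$. Let $H$ be the smallest subset of $\Omega$ that contains $i_0$ and is invariant under all the maps $\sigma_s$. Then $|H|\le\mathfrak c$. Put $H_0=\{u\in H:A\notin u\}$, so that $i_0\in H_0$. For $u\in H\setminus H_0$, fix $\xi_u=x(u)$. Lemma 2.3, applied on $\prod_{u\in H_0}X_u$, gives points $\xi_u\in X_u$, $u\in H_0$, with
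$$R_u\big(\xi_u,(\xi_{\sigma_s(u)})_{s\in S}\big)=\emptyset\qquad(u\in H_0).\tag{3.3}$$

We now transfer these values to actual indices. Any two members of $H$ contain complementary sets. Intersecting at most $\mathfrak c$ such sets for each $u$, we find pairwise disjoint sets $B_u^0\in u$, $u\in H$. After shrinking them, we may assume the following.

- If $u\in H_0$, then $B^0_u\cap A=\emptyset$, and $(X_i,R_i)=(X_u,R_u)$ for all $i\in B_u^0$.
- If $u\in H\setminus H_0$, then $B_u^0\subset A$, and $x_i=\xi_u$ for all $i\in B_u^0$.

Define
$$B_u^{n+1}=\{i\in B_u^n:B^n_{\sigma_s(u)}\in\sigma_s(i)\text{ for all }s\in S\},\qquad B_u=\bigcap_nB_u^n .$$
Induction using (3.2) and Lemma 2.2 gives $B_u^n\in u$ for all $u\in H$ and all $n$. By countable completeness, $B_u\in u$ and
$$B_{\sigma_s(u)}\in\sigma_s(i)\qquad(u\in H,\ i\in B_u,\ s\in S).\tag{3.4}$$

Put $A'=A\cup\bigcup_{u\in H_0}B_u$, and extend $x$ to $x'$ by giving it the value $\xi_u$ on $B_u$. For every $v\in H$, we then have $B_v\subset A'$ and $x'=\xi_v$ on $B_v$.

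Let $u\in H_0$ and $i\in B_u$. By (3.4), $A'\in\sigma_s(i)$ and $x'(\sigma_s(i))=\xi_{\sigma_s(u)}$ for every $s$. Moreover, $x'_i=\xi_u\in X_i$ and $R_i=R_u$. By (3.3), $(A',x')$ is a partial solution. Since $i_0\in B_{i_0}$, this contradicts maximality. □

**Theorem 3.2** *Let $I$ be atomic. Consider SWGVVI or SSGVVI, with the corresponding sets $F_i$, and suppose that the following hold for each $i\in I$.*

(1) *$X_i$ and $Y_i$ are nonempty, compact, convex and metrizable.*

(2) *$T_i$ has nonempty convex values and a sequentially closed graph.*

(3) *$f_i$ is partially diagonally quasi-convex.*

(4) *For every $z_i\in X_i$, the set $\{(x,y_i)\in X\times Y_i:f_i(x,z_i,y_i)\in F_i(x_i)\}$ is sequentially open.*

*Then the system has a solution.*

*Proof* Embed each $Y_i$ in $Q\subset\ell^2$. On $X\times Y$ define
$$P_i(x,y)=\{z_i\in X_i:f_i(x,z_i,y_i)\in F_i(x_i)\},$$
$$P_i'(x,y)=\{v\in Y_i:\langle v-y_i,w-y_i\rangle>0\text{ for all }w\in T_i(x)\}.$$
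By (3) and (4), $x_i\notin\operatorname{co}P_i(x,y)$ and $P_i$ has sequentially open lower sections. The set $P_i'(x,y)$ is convex and does not contain $y_i$.

Suppose that $(x^n,y^n)\to(x,y)$ and $v\notin P'_i(x^n,y^n)$ for all $n$, where $v\in Y_i$. Choose $w^n\in T_i(x^n)$ with $\langle v-y^n_i,w^n-y^n_i\rangle\le0$. A subsequence of $(w^n)$ converges, and its limit lies in $T_i(x)$ by (2). Hence $v\notin P_i'(x,y)$. So $P_i'$ also has sequentially open lower sections.

The disjoint union of two copies of $I$ is atomic, since an atomless submeasure on it would restrict to an atomless one on one of the copies. Theorem 3.1 gives $(\bar x,\bar y)$ at which all $P_i$ and $P_i'$ are empty.

The set $T_i(\bar x)$ is closed and convex. Let $v$ be its point nearest to $\bar y_i$. Then
$$\langle v-\bar y_i,w-\bar y_i\rangle\ge\|v-\bar y_i\|^2\qquad(w\in T_i(\bar x)).$$
Since $v\notin P_i'(\bar x,\bar y)$, we get $\bar y_i=v\in T_i(\bar x)$. The emptiness of the sets $P_i(\bar x,\bar y)$ gives the required inequalities. □

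*Remark 3.1* The proof of [8, Theorem 3.1] treats $X$ as metrizable, which is generally false for uncountable $I$. That theorem nevertheless holds for every $I$. Under its hypotheses, the proof above works with nets in place of sequences and Lemma 2.3 in place of Theorem 3.1.

*Remark 3.2* Lemma 2.3 needs no metrizability. In Theorem 3.2, however, the metrizability of $X_i$ cannot be dropped, even for one inequality.

*Example* Let $I=\{1\}$, $X_1=[0,1]^{\omega_1}$, $E_1=\mathbb R$ and $C_1\equiv[0,\infty)$, and let $Y_1$ be a point. For $\alpha<\omega_1$, let $z^\alpha$ be the indicator function of $[0,\alpha]$. Let $D_\alpha$ be the set of points of $X_1$ that have countable support and equal $1$ on $[0,\alpha]$. Put $f_1(x,z)=-1$ if $z=z^\alpha$ and $x\notin D_\alpha$ for some $\alpha$, and $f_1(x,z)=0$ otherwise.

Each $D_\alpha$ is sequentially closed, so (4) holds. If $\alpha_1<\dots<\alpha_m$, then $\operatorname{co}\{z^{\alpha_1},\dots,z^{\alpha_m}\}\subset D_{\alpha_1}$, so (3) holds. There is no solution, because $\bigcap_\alpha D_\alpha=\emptyset$.

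By contrast, $\omega_1$ is atomic (Theorem 3.4 below). So Theorem 3.2 does apply to systems on the same cube with one inequality for each coordinate.

We next show that the condition on $I$ is necessary. Pushing points along a ray is Klee's device [10] for noncompact convex sets. Here the cube is compact, and the submeasure provides the room for the ray.

**Theorem 3.3** *Suppose that $I$ is not atomic, and let $0<\eta<1/2$. There is a sequentially continuous map $g:[0,1]^I\to[0,1]^I$ such that*
$$\sup_{i\in I}|x_i-g_i(x)|>\eta\quad\text{for every }x\in[0,1]^I .$$

*Proof* Let $\mu$ be atomless, and split $I$ into two sets $J_0,J_1$ of positive submeasure.

We first recall why $\mathcal P(J_k)$ is not totally bounded in the pseudometric $\mu(A\triangle B)$. If it were, the completion of the group $(\mathcal P(J_k),\triangle)$ modulo null sets would be a nontrivial compact abelian group. By the Peter–Weyl theorem there would then be a nontrivial continuous homomorphism $\chi:\mathcal P(J_k)\to\{1,-1\}$. Continuity gives $\chi=1$ on all sets of sufficiently small submeasure. These sets generate the group by Lemma 2.1(2), a contradiction.

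Hence there are $\delta>0$ and sets $A^k_n\subset J_k$, for $k=0,1$ and $n\ge0$, with $\mu(A_n^k\triangle A_m^k)\ge\delta$ whenever $n\ne m$. Define pseudometrics on $[0,1]^I$ by
$$\rho_k(x,y)=\inf\{\varepsilon>0:\mu(\{i\in J_k:|x_i-y_i|>\varepsilon\})\le\varepsilon\}.$$
Pointwise convergent sequences converge in $\rho_k$. For $A,B\subset J_k$ we have $\rho_k(1_A,1_B)=\mu(A\triangle B)$. Put
$$h_k(x)=\sum_{n\ge0}(2n+2)\max\Big\{0,\,1-\frac3\delta\,\rho_k(x,1_{A_n^k})\Big\}.$$
On any $\rho_k$-ball of radius $\delta/6$, all terms but at most one vanish identically. So $h_k$ is $\rho_k$-continuous, and hence sequentially continuous. If $x$ agrees with $1_{A_n^k}$ on $J_k$, then $h_k(x)=2n+2$.

Take a continuous $r:[0,1]\to[0,1]$ equal to $0$ on $[0,\eta]$ and to $1$ on $[1-\eta,1]$. Put
$$h(x)=\max\{h_0(r\circ x),h_1(r\circ x)\}.$$
Let $\gamma:[0,\infty)\to[0,1]^I$ be affine between consecutive integers, with
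$$\gamma(2n)=1_{A_n^0\cup A_n^1},\qquad\gamma(2n+1)=1_{A_{n+1}^0\cup A_n^1}.$$
We claim that
$$\sup_i|x_i-\gamma_i(t)|\le\eta\quad\Longrightarrow\quad h(x)>t.\tag{3.5}$$
If $2n\le t\le2n+1$, then $\gamma(t)$ agrees with $1_{A_n^1}$ on $J_1$. So does $r\circ x$, and $h(x)\ge2n+2$. If $2n+1\le t\le2n+2$, then $r\circ x$ agrees with $1_{A^0_{n+1}}$ on $J_0$, and $h(x)\ge2n+4$. This proves (3.5).

The map $g=\gamma\circ h$ is sequentially continuous. Taking $t=h(x)$ in (3.5) gives the assertion. □

*Remark 3.3* The range of $\eta$ is optimal, since the constant point $1/2$ is within uniform distance $1/2$ of every point of the cube.

**Corollary 3.1** *The following are equivalent.*

(a) *$I$ is atomic.*

(b) *Every SWGVVI indexed by $I$ that satisfies conditions (1)–(4) of Theorem 3.2 has a solution.*

(c) *Every SSGVVI indexed by $I$ that satisfies those conditions has a solution.*

*Proof* Theorem 3.2 shows that (a) implies (b) and (c). If (a) fails, take $g$ from Theorem 3.3 and put
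$$X_i=[0,1],\quad Y_i=[-1,1],\quad E_i=\mathbb R,\quad C_i\equiv[0,\infty),$$
$$T_i(x)=\{x_i-g_i(x)\},\qquad f_i(x,z_i,y_i)=y_i(z_i-x_i).$$
The weak and strong systems coincide. Conditions (1), (2) and (4) are clear, and (3) holds because $f_i$ is affine in $z_i$ and vanishes at $z_i=x_i$. For any $x$, choose $i$ with $|x_i-g_i(x)|>\eta$. Then $z_i=g_i(x)$ gives $f_i(x,z_i,y_i)<-\eta^2$ for $y_i\in T_i(x)$. □

*Remark 3.4* In this counterexample the $f_i$ are continuous, so only the assumption on $T_i$ has been weakened. Taking $Y_i$ to be a point and $f_i=(x_i-g_i(x))(z_i-x_i)$ gives a counterexample in which only the openness assumption has been weakened.

It remains to say which sets are atomic. By [5], a cardinal is sequential exactly when it carries a nonzero Maharam submeasure vanishing on singletons. The reader may take this as the definition.

**Theorem 3.4** *The statements of Corollary 3.1 hold if and only if $\lambda=\min\{|I|,\mathfrak c\}$ is not sequential. In particular:*

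(1) *They hold if no weakly inaccessible cardinal is at most $\lambda$. This covers $|I|\le\aleph_\omega$ in ZFC, and every $I$ under the continuum hypothesis.*

(2) *If they hold for $I=[0,1]$, they hold for every $I$.*

(3) *They fail for $I=[0,1]$ if Lebesgue measure extends to a countably additive measure on $\mathcal P([0,1])$.*

(4) *Their failure for some $I$ is equiconsistent over ZFC with the existence of a measurable cardinal.*

*Proof* Let $\mu$ be atomless on $I$. For each $n$, choose a finite partition of $I$ into sets of submeasure less than $1/n$. Send each index to the sequence of cells containing it. This map has null fibres, and its range has cardinality at most $\lambda$. The image of $\mu$ shows that $\lambda$ is sequential.

Conversely, let $J\subset I$ have cardinality $\lambda$, and let $\nu$ be a nonzero Maharam submeasure on $J$ vanishing on singletons. An atom of $\nu$ would give a nonprincipal countably complete ultrafilter on $J$. This contradicts Lemma 2.2, applied to the identity map of $J$. Thus $\nu(\cdot\cap J)$ is atomless on $I$. This proves the criterion, and (2) and (3) follow.

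The null sets of such a $\nu$ form a proper $\sigma$-complete, $\sigma$-saturated ideal containing the singletons. By theorems of Ulam [21] and Solovay [19], the least cardinal carrying such an ideal is weakly inaccessible and is measurable in an inner model; see [9, Chaps. 10 and 22]. This gives (1) and one direction of (4). The other direction is Solovay's theorem [19] that the hypothesis of (3) is consistent if a measurable cardinal is. □

## 4 Applications

The same criterion governs two classical problems.

**Case I** Collective fixed points.

**Theorem 4.1** *The following are equivalent.*

(a) *$I$ is atomic.*

(b) *Whenever the $X_i$ are nonempty, compact, convex and metrizable, and the maps $T_i:X\to2^{X_i}$ have nonempty convex values and sequentially closed graphs, some $x\in X$ satisfies $x_i\in T_i(x)$ for all $i$.*

(c) *Every sequentially continuous map of $[0,1]^I$ into itself has a fixed point.*

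*Proof* Assume (a), and embed each $X_i$ in $Q$. Apply Theorem 3.2 with $Y_i=X_i$, $C_i\equiv[0,\infty)$ and
$$f_i(x,z_i,y_i)=\langle x_i-y_i,z_i-x_i\rangle .$$
Testing a solution with $z_i=\bar y_i$ gives $\bar x_i=\bar y_i\in T_i(\bar x)$, which proves (b). Statement (c) is a special case of (b), and it implies (a) by Theorem 3.3. □

*Remark 4.1* When $|I|$ is not sequential, (c) also follows from automatic continuity and Tychonoff's theorem. That argument is unavailable if $I$ carries a nonprincipal countably complete ultrafilter $u$. The function $x\mapsto x(u)$ on $[0,1]^I$ is then sequentially continuous but discontinuous, since it vanishes on the dense set of finitely supported points. Statements (b) and (c) still hold for such $I$, provided $\mathfrak c$ is not sequential.

**Case II** Games with an arbitrary set of players.

**Theorem 4.2** *Let $I$ be atomic. Every game with player set $I$, nonempty compact convex metrizable strategy sets $X_i$, and sequentially continuous payoffs $\pi_i:X\to\mathbb R$ that are quasi-concave in $x_i$ has a Nash equilibrium.*

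*If $I$ is not atomic, some game of this kind has no Nash equilibrium. It can be chosen with $X_i=[0,1]$ and with each $\pi_i$ strictly concave in $x_i$.*

*Proof* Since $X_i$ is metrizable, $\pi_i$ is continuous in $x_i$. The best reply maps therefore have nonempty convex values. Their graphs are sequentially closed, so Theorem 4.1 gives an equilibrium.

If $I$ is not atomic, it is infinite, and we may identify the players with two copies of $I$. Write a profile as $(x,y)$ with $x,y\in[0,1]^I$, and take $g$ from Theorem 3.3. Give the player choosing $x_i$ the payoff $-(x_i-g_i(y))^2$, and the player choosing $y_i$ the payoff $-(y_i-x_i)^2$. An equilibrium would satisfy $y=x=g(y)$, which is impossible. □
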